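\documentclass[3p,twocolumn]{elsarticle}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{definition}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[definition]{Remark}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\RP}{\mathbb{RP}}

\begin{document}

\begin{frontmatter}

\title{Continuous discrete-time feedback on manifolds and the memory it needs, with an application to quotients of $\SO(3)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We characterize continuous global stabilizability for fully actuated discrete-time systems whose state and input spaces are closed manifolds. A stabilizing controller with finitely many real internal states exists if and only if some continuous static feedback makes the closed loop nilpotent on the fundamental group and on reduced integral homology. In that case two internal states suffice. One suffices if the state space is orientable, and none is needed if it is simply connected. These controllers can be chosen smooth and deadbeat. In dimension at least four, we give necessary and sufficient conditions for each value of the least number of internal states. Two explicit systems on quotients of $\SO(3)$ show that the bounds one and two are sharp. In the first, every smooth static feedback leaves topological entropy at least $\log 2$, while one internal state gives convergence in finitely many steps.
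\end{abstract}

\end{frontmatter}

\section{Introduction}

A flow with a globally asymptotically stable equilibrium contracts its state space. This rules out continuous global stabilization of continuous-time systems on closed manifolds \cite{bhat}, and giving the controller internal states does not help \cite{belabbas}. Related obstructions are studied in \cite{baryshnikov,jongeneel,kvalheim}.

In discrete time, the closed loop need not be homotopic to the identity. Kalabi\'c, Gupta, Di Cairano, Bloch and Kolmanovsky \cite{kalabic} used the Lefschetz--Hopf theorem to exclude continuous stabilization when it is, provided that the Euler characteristic differs from 1. They concluded that their model predictive control law is discontinuous. They also noted that some hypothesis on the homotopy class is needed, since a constant map is globally stable. Their result and remark leave open every class other than those of the identity and the constants. We ask which classes allow continuous global stabilization, and whether a controller with memory can do more than a static one.

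The following example shows that memory matters. A rigid body that is symmetric under a half-turn has attitude space $\SO(3)/K$, where $K=\{I_3,\operatorname{diag}(-1,-1,1)\}$. Let its attitude be updated by
\begin{equation}\label{equ:intro}
R_{k+1}K=\rho(u_k)\,R_kTR_k^{\mathrm T}K,
\end{equation}
where $T=\operatorname{diag}(1,-1,-1)$ and $\rho(u_k)$ is the rotation given by a unit quaternion $u_k$. Any attitude can be reached in one step, and the unforced map has a null-homotopic iterate. Nevertheless, no continuous static feedback stabilizes \eqref{equ:intro} globally, and every smooth one leaves positive topological entropy. A smooth controller that stores one real number brings every initial condition to rest in a bounded number of steps.

Our main result is that, for fully actuated systems, the only obstruction to continuous dynamic stabilization is the failure of a nilpotency condition on the fundamental group and homology. When that condition holds, the least order of a stabilizing controller is 0, 1 or 2. We determine when it is 2 in every dimension, and we distinguish between 0 and 1 in dimension at least four. In dimensions two and three, our condition for order 0 is proved only to be necessary.

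The closest earlier converse results belong to fixed point theory. In dimension at least three, Wecken's theorem \cite{wecken} and its extension by Jezierski \cite{jezierski} minimize the number of fixed points of a given iterate within a homotopy class. Berrick, Chatterji and Mislin \cite{berrick} relate the existence of a representative with one fixed point, for homotopy idempotents, to the Bass conjecture. These results do not control the remaining orbits. Moreover, all iterates of the nilpotent maps considered here have Lefschetz and Nielsen numbers equal to 1, so those numbers cannot detect the order. The search for the simplest dynamics in a class of diffeomorphisms \cite{shub,wang} has a similar aim, but no diffeomorphism of a closed manifold is nilpotent. We know of no earlier characterization of the homotopy classes that contain a globally stable map.

Two ideas in our construction come from elsewhere. Replacing a composition $jp$ by $pj$ is the elementary step of Williams' strong shift equivalence \cite{williams}; shift equivalence of homotopy classes also underlies the discrete Conley index \cite{franks}. Treating the image of a general position map as its domain with low-dimensional cells attached is the idea behind Stallings' theorem on embedding homotopy types \cite{stallings}.

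Section~\ref{sec:main} formulates the problem and states the main theorem. Section~\ref{sec:deadbeat} constructs deadbeat maps. Section~\ref{sec:order} derives the upper and lower bounds on the order. Section~\ref{sec:so3} treats \eqref{equ:intro} and a companion system, and Section~\ref{sec:conc} concludes. The sufficient condition for static feedback is proved in the appendix.

\subsection{Notation}
Maps are continuous, and smooth means $C^\infty$. Composition is written by juxtaposition, $h^m$ is the $m$-th iterate of $h$, and $\simeq$ denotes homotopy. A closed manifold is compact and has no boundary. Smooth manifolds carry the piecewise linear (PL) structure of a smooth triangulation. A \emph{complex} is a finite connected CW complex. A \emph{graph} in a manifold is a compact subpolyhedron of dimension at most one, possibly empty or disconnected. An equilibrium is globally asymptotically stable (GAS) if it is Lyapunov stable and every orbit converges to it. We use standard homotopy theory from \cite{hatcher,whitehead} and PL topology from \cite{rourke}.

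\section{Dynamic feedback on manifolds}\label{sec:main}

Let $M$ be a closed connected smooth manifold of dimension $n\ge2$, and let $U$ be a closed smooth manifold. Consider the system
\begin{equation}\label{equ:dyn}
x_{k+1}=f(x_k,u_k),
\end{equation}
where $f:M\times U\to M$ is smooth. It is \emph{fully actuated} if $f(x,\cdot)$ is a submersion for every $x$.

A \emph{controller of order} $q\ge0$ is a pair of continuous maps $\kappa,\zeta$ on $M\times\R^q$, used as
\begin{equation}
u_k=\kappa(x_k,z_k),\qquad z_{k+1}=\zeta(x_k,z_k).
\end{equation}
It is \emph{stabilizing} if the closed loop
\[
G(x,z)=\bigl(f(x,\kappa(x,z)),\zeta(x,z)\bigr)
\]
has a GAS equilibrium in $M\times\R^q$. Thus the memory $z$ needs no initialization. Order 0 is static feedback.

\begin{definition}
For $h:M\to M$, let $h\times0$ be the self-map $(x,z)\mapsto(h(x),0)$ of $M\times\R^q$. We write $\mu(h)$ for the least $q$ such that $h\times0$ is homotopic to a map with a GAS equilibrium, and $\mu(h)=\infty$ if there is no such $q$.
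\end{definition}

Every $q\ge\mu(h)$ then has this property, since extra coordinates can be sent to zero. The next proposition shows that, for a fully actuated system, the least order of a stabilizing controller is the minimum of $\mu(f(\cdot,\kappa_0(\cdot)))$ over all maps $\kappa_0:M\to U$.

\begin{prop}\label{prop:lift}
Let $\kappa_0:M\to U$ and $h(x)=f(x,\kappa_0(x))$. A stabilizing controller with $\kappa(\cdot,0)\simeq\kappa_0$ has order at least $\mu(h)$. If \eqref{equ:dyn} is fully actuated, then every $G\simeq h\times0$ is the closed loop of a controller with $\kappa(\cdot,0)\simeq\kappa_0$, which can be taken smooth if $G$ is smooth.
\end{prop}

\textit{Proof.} Contracting $\R^q$ shows that the closed loop of such a controller is homotopic to $h\times0$. This gives the first claim.

Under full actuation, $(x,u)\mapsto(x,f(x,u))$ is a proper submersion $M\times U\to M\times M$, and hence a fiber bundle by Ehresmann's theorem. Let $g_t$ be a homotopy from $(x,z)\mapsto h(x)$ to the first component of $G$. Lift the homotopy $(x,g_t(x,z))$, starting from $(x,\kappa_0(x))$. The lift ends at a map $(x,\kappa(x,z))$, and we let $\zeta$ be the second component of $G$. If $G$ is smooth, replace $\kappa_0$ by a homotopic smooth map, choose $g_t$ smooth, and lift with a connection. \qed

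Two properties of a homotopy class enter the computation of $\mu$.

\begin{definition}
A self-map of a complex is \emph{nilpotent} if some iterate induces the trivial homomorphism on $\pi_1$ and on $H_i(\,\cdot\,;\Z)$ for all $i\ge1$.
\end{definition}

The second property concerns cohomology in degree $n-1$. For compact subpolyhedra $C\subset\Gamma$ of $M$ and a local system $B$ of abelian groups on $M$, let $I_C(\Gamma;B)$ be the kernel of the restriction
\[
H^{n-1}(M\setminus C;B)\to H^{n-1}(M\setminus\Gamma;B).
\]
We omit $C$ when it is empty. If $\mathcal O$ is the orientation system, duality gives natural isomorphisms
\begin{multline}\label{equ:dual}
H^{n-i}(M\setminus C,M\setminus\Gamma;B)\\ \cong H_i(\Gamma,C;B\otimes\mathcal O).
\end{multline}
Hence $I_C(\Gamma;B)$ corresponds to the image of $H_1(\Gamma,C)$ in $H_1(M,C)$, with coefficients in $B\otimes\mathcal O$. In particular, $I(\Gamma;B)$ consists of the classes dual to 1-cycles in $\Gamma$.

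\begin{definition}
A map $h:M\to M$ is \emph{triangular} if there are graphs $\Gamma_0=\emptyset,\Gamma_1,\dots,\Gamma_r$ in $M$, with $r\ge1$, such that for every $B$ and $1\le i\le r$,
\begin{subequations}\label{equ:tri}
\begin{align}
h^*I(\Gamma_i;B)&\subset I(\Gamma_{i-1};h^*B),\\
I(\Gamma_r;B)&=H^{n-1}(M;B).
\end{align}
\end{subequations}
The graphs need not be nested.
\end{definition}

The main result is the following. It is proved in Section~\ref{sec:order} and the appendix.

\begin{thm}\label{thm:main}
Let $h:M\to M$ be continuous.
\begin{enumerate}[(i)]
\item $\mu(h)<\infty$ if and only if $h$ is nilpotent, and in that case $\mu(h)\le2$.
\item $\mu(h)\le1$ if and only if $h$ is nilpotent and homotopic to a map that is not surjective. If $M$ is orientable, the first of these conditions implies the second.
\item If $\mu(h)=0$, then $h$ is triangular. Conversely, if $n\ge4$, $\mu(h)\le1$ and $h$ is triangular, then $\mu(h)=0$.
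\end{enumerate}
Under the sufficient conditions in (i), (ii) and (iii), with $q=2,1,0$ respectively, and for any $x_e\in M$, there is a smooth $G\simeq h\times0$ with $G^m\equiv(x_e,0)$ for some $m$.
\end{thm}

\begin{cor}\label{cor:control}
Let \eqref{equ:dyn} be fully actuated. A stabilizing controller exists if and only if $f(\cdot,\kappa_0(\cdot))$ is nilpotent for some $\kappa_0:M\to U$. In that case, for any $x_e\in M$, a smooth stabilizing controller of order 2 brings all initial conditions to $(x_e,0)$ in a bounded number of steps. The order can be lowered to 1 if $M$ is orientable, and to 0 if in addition $\pi_1(M)$ is trivial or a finite simple group.
\end{cor}

The last case includes all simply connected $M$ and the groups $\SO(N)$ with $N\ge3$.

\begin{rem}
The identity of $M$ is not nilpotent, because $H_n(M;\Z/2)\ne0$. The obstruction of \cite{kalabic} therefore holds for every Euler characteristic and every order. It is the closed loop that must be homotopic to the identity. The same assumption on the unforced map is enough when the input set is contractible, but not in general. For example, $x_{k+1}=u_kx_k$ with $M=U=\SO(3)$ is stabilized by $u_k=x_k^{-1}$.
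\end{rem}

\section{Deadbeat control law}\label{sec:deadbeat}

In this section, $W$ is a compact connected PL manifold, possibly with boundary. We call $g:W\to W$ \emph{deadbeat} if there is an interior point $e$ such that $g\equiv e$ near $e$ and $g^m\equiv e$ for some $m$. We say that $h:W\to W$ \emph{factors through} a complex $Y$ if $h\simeq jp$ for some $p:W\to Y$ and $j:Y\to W$. All upper bounds in Theorem~\ref{thm:main} come from the next result.

\begin{prop}\label{prop:codim}
If $h:W\to W$ is nilpotent and factors through a complex of dimension at most $\dim W-2$, then $h$ is homotopic to a deadbeat map.
\end{prop}

The proof produces a nested sequence of target sets. The first lemma passes from one target set to the next.

\begin{lem}\label{lem:restrict}
Let $W'\subset W$ be a compact connected PL submanifold of the same dimension, and let $g:W\to W$ satisfy $g(W)\subset W'$. If the self-map $g|_{W'}$ of $W'$ is homotopic to a deadbeat map, then so is $g$.
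\end{lem}

\textit{Proof.} Regard $g$ as a map $W\to W'$ and extend the homotopy of $g|_{W'}$ by the homotopy extension property. The resulting map enters $W'$ in one step and is deadbeat there. \qed

For self-maps $h,h'$ of complexes $Y,Y'$, write $(Y,h)\to(Y',h')$ if there are $p:Y\to Y'$ and $j:Y'\to Y$ with
\[
h\simeq jp,\qquad h'\simeq pj.
\]
This step preserves nilpotency, since $(h')^{k+1}\simeq ph^kj$. For $d\ge1$, a \emph{$d$-chain} of length $r\ge1$ for $(Y,h)$ is a sequence
\[
(Y,h)\to(Y_1,h_1)\to\dots\to(Y_r,h_r)
\]
with $\dim Y_i\le d$ for all $i\ge1$ and $\dim Y_r\le d-1$. There is no condition on $\dim Y$. Conjugating any term by a homotopy equivalence preserves the relation $\to$.

\begin{lem}\label{lem:chain}
A nilpotent map that factors through a complex of dimension at most $d$, where $d\ge1$, has a $d$-chain.
\end{lem}

\textit{Proof.} The factorization is a first step, leading to a nilpotent pair $(Y,h)$ with $\dim Y\le d$. We reduce this pair to a point through complexes of dimension at most $d$. We may assume that $h$ fixes a base vertex.

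Suppose that $Y$ is $(i-1)$-connected, $1\le i<d$, and $\pi_i(Y)$ is nontrivial. This group is finitely generated, and some power of $h_*$ is trivial on it. For $i\ge2$, both facts follow from the Hurewicz theorem. Let $s\ge1$ be the least such power.

Form $Y'$ by attaching $(i+1)$-cells along finitely many generators of $h_*^{s-1}\pi_i(Y)$. Since $h_*$ kills these generators, $h$ extends to $j:Y'\to Y$. If $p:Y\to Y'$ is the inclusion and $h'=pj$, then $(Y,h)\to(Y',h')$. The complex $Y'$ is $(i-1)$-connected and has dimension at most $d$. On $\pi_i$, the map $p_*$ is onto and $(h'_*)^{s-1}p_*=p_*h_*^{s-1}$ is trivial. Hence at most $s$ such steps make the complex $i$-connected.

We thus reach a $(d-1)$-connected complex of dimension at most $d$, which is homotopy equivalent to a finite wedge of $d$-spheres. Based homotopy classes of maps between such wedges correspond to homomorphisms of $\pi_d$. The image of $h_*$ on $\pi_d$ is finitely generated, and it is free if $d=1$ and free abelian if $d\ge2$. So $h$ factors through a wedge whose $\pi_d$ is this image, and the new self-map induces the restriction of $h_*$ to the image. By nilpotency, repeating this step leads to a point. \qed

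\begin{lem}\label{lem:cells}
Let $Y$ be a subcomplex of a complex $Z$, with $Y$ connected and all cells outside $Y$ of dimension at most $d-1$. Let $\bar h:Z\to Z$ restrict to a self-map $h$ of $Y$. If $(Y,h)$ has a $d$-chain of length $r$, then so does $(Z,\bar h)$.
\end{lem}

\textit{Proof.} Let $p:Y\to Y_1$ and $j:Y_1\to Y$ give the first step, with $p$ cellular. By homotopy extension, we may assume that $\bar h|_Y=jp$. Put $Z_1=Y_1\cup_pZ$ and let $\bar p:Z\to Z_1$ be the canonical map. The maps $j$ on $Y_1$ and $\bar h$ on $Z$ combine to give $\bar j:Z_1\to Z$ with $\bar j\bar p=\bar h$.

The map $\bar p\bar j$ restricts to $pj$ on $Y_1$, and the cells of $Z_1$ outside $Y_1$ are those of $Z$ outside $Y$. We can therefore repeat the construction along the chain. At each stage, $\dim Z_i\le\max(\dim Y_i,d-1)$. \qed

\textit{Proof of Proposition~\ref{prop:codim}.} Fix $N=\dim W$. We use induction on the bound $d\le N-2$ for the dimension of the complex. If $d=0$, then $h$ is homotopic to a constant map with an interior value.

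Let $d\ge1$. By Lemma~\ref{lem:chain}, $(W,h)$ has a $d$-chain. We use a second induction on its length $r$, over all $N$-dimensional $W$ and nilpotent $h$. If $r=1$, then $h$ factors through a complex of dimension at most $d-1$, and the first induction applies.

Let $r\ge2$, and let $h\simeq jp$ be the first step, through $Y_1$. We may take $Y_1$ simplicial of dimension at most $d$ \cite[Theorem~2C.5]{hatcher}. By general position \cite[Chapter~5]{rourke}, we may take $j$ to be a nondegenerate PL map into the interior of $W$ whose double point set has dimension at most
\[
2d-N\le d-2.
\]
Put $Q=j(Y_1)$, subdivide so that $j:Y_1\to Q$ is simplicial, and let $S$ be the $(d-2)$-skeleton of $Y_1$. Then $j$ maps $Y_1\setminus S$ bijectively onto $Q\setminus j(S)$. Thus $Q$ is obtained by attaching $Y_1$ to $j(S)$ along $j|_S$.

Let $Z$ be the union of $Y_1$ and the mapping cylinder of $j|_S:S\to j(S)$, glued along $S$. Its cells outside $Y_1$ have dimension at most $d-1$. Since $S\subset Y_1$ is a cofibration, collapsing the cylinder is a homotopy equivalence $c:Z\to Q$, and $c|_{Y_1}=j$. Define $\bar h=pc:Z\to Y_1\subset Z$. Then
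\[
\bar h|_{Y_1}=pj,\qquad c\bar h=(jp|_Q)\,c.
\]
By the first identity and Lemma~\ref{lem:cells}, $(Z,\bar h)$ has a $d$-chain of length $r-1$. By the second, so does $(Q,jp|_Q)$.

Let $W'$ be a regular neighborhood of $Q$. The map $g=jp$ sends $W$ into $W'$. The pair $(W',g|_{W'})$ is conjugate to $(Q,jp|_Q)$ by the homotopy equivalence $Q\subset W'$, so it has a $d$-chain of length $r-1$. It is nilpotent because $(W,g)\to(W',g|_{W'})$. The second induction and Lemma~\ref{lem:restrict} finish the proof. \qed

It remains to make the maps smooth and to define them for all values of the memory.

\begin{lem}\label{lem:smooth}
Suppose that the restriction of $h\times0$ to $W=M\times[-1,1]^q$ is homotopic to a deadbeat map. Then, for any $x_e\in M$, there is a smooth $G\simeq h\times0$ on $M\times\R^q$ with an iterate identically equal to $(x_e,0)$. This point is a GAS equilibrium of $G$.
\end{lem}

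\textit{Proof.} Precompose the deadbeat map with the nearest-point retraction onto $W$. The result $G_0$ is uniformly continuous and homotopic to $h\times0$. It satisfies $G_0^m\equiv e$ and equals $e$ near a closed ball $D$ centered at $e$.

Choose a smooth $G$ that is uniformly close to $G_0$ and equals $e$ on $D$. If it is close enough, then $G\simeq G_0$ and $G^m$ takes values in $D$. Hence $G^{m+1}\equiv e$. Conjugating by a diffeomorphism isotopic to the identity moves $e$ to $(x_e,0)$. The equilibrium is Lyapunov stable because $G$ is constant near it. \qed

\section{Least order of a stabilizing control law}\label{sec:order}

The lower bounds use uniform attraction. If $e$ is a GAS equilibrium of $G$, $X$ is compact and $O$ is a neighborhood of $e$, then
\begin{equation}\label{equ:unif}
G^m(X)\subset O\quad\text{for all large }m.
\end{equation}
Indeed, let $O'$ be an open neighborhood of $e$ whose orbits stay in $O$. Finitely many of the open sets $(G^k)^{-1}(O')$ cover $X$.

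We also need the classical fact that a map of absolute degree zero can be deformed off a point. Let $\omega:\pi_1(M)\to\Z/2$ be the orientation character. We use the fact in the following form.

\begin{thm}[Hopf, Kneser, Epstein \cite{epstein,hopf,kneser}]\label{thm:hopf}
Let $h:M\to M$, let $\hat M$ be the covering of $M$ associated with $h_*\pi_1(M)$, and let $\hat h:M\to\hat M$ be the lift of $h$. Suppose that every map homotopic to $h$ is surjective. Then $\hat M$ is compact, and at least one of the following holds:
\begin{enumerate}[(a)]
\item $\omega h_*=\omega$, and $h$ has nonzero degree with orientation coefficients;
\item $\hat h$ has nonzero degree modulo 2.
\end{enumerate}
\end{thm}

\textit{Proof of Theorem~\ref{thm:main}(i).} Let $G\simeq h\times0$ have a GAS equilibrium. By \eqref{equ:unif}, some $G^m$ sends $M\times\{0\}$ into a ball. Hence $h^m$ is null-homotopic, and $h$ is nilpotent.

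Conversely, let $h$ be nilpotent. On the $(n+2)$-manifold $M\times[-1,1]^2$, the nilpotent map $h\times0$ factors through $M$. Proposition~\ref{prop:codim} and Lemma~\ref{lem:smooth} apply. \qed

\textit{Proof of Theorem~\ref{thm:main}(ii).} The complement of a point in $M$ has the homotopy type of a complex of dimension at most $n-1$. If $h$ is nilpotent and can be deformed off a point, Proposition~\ref{prop:codim} and Lemma~\ref{lem:smooth} therefore apply on $M\times[-1,1]$.

Now let $h$ be nilpotent, and suppose that every map homotopic to $h$ is surjective. We show that $M$ is nonorientable and $\mu(h)>1$. If $M$ were orientable, nilpotency would give $\deg h=0$ and hence $\deg\hat h=0$, contrary to Theorem~\ref{thm:hopf}. So $\omega\ne0$. Alternative (a) would give $\omega=\omega h_*^k=0$ for large $k$. Thus (b) holds.

A \emph{crossing} of $M\times\R$ is a proper path $\R\to M\times\R$ from one end to the other. Call a compact set $X$ a \emph{barrier} if it meets every crossing. Every open neighborhood $O$ of a barrier contains a mod 2 cycle homologous to $M\times\{0\}$. To see this, take a compact subpolyhedron $X'$ with $X\subset X'\subset O$. The two ends lie in different components of the complement of $X'$, and the mod 2 boundary of the upper component is such a cycle.

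Let $G\simeq h\times0$ on $M\times\R$. It has a lift $\hat G\simeq\hat h\times0$ to $\hat M\times\R$. Suppose that $X$ is a barrier and that a crossing $\ell$ misses $G(X)$. The complement of $G^{-1}(\ell)$ is a neighborhood of $X$, so it contains a cycle as above. By (b), the image of this cycle under $\hat G$ is homologous to $\hat M\times\{0\}$. It therefore has odd intersection number with a lift of $\ell$, although it misses that lift. This contradiction shows that $G(X)$ is a barrier.

Consequently, $G^m(M\times\{0\})$ is a barrier for every $m$ and never lies in a small ball. By \eqref{equ:unif}, $G$ has no GAS equilibrium. Together with (i), this proves (ii). \qed

\textit{Proof of necessity in Theorem~\ref{thm:main}(iii).} Let $g\simeq h$ have a GAS equilibrium $e\in M$. Choose a triangulation whose 1-skeleton $\Lambda$ misses $e$. By \eqref{equ:unif}, $\Lambda$ misses $g^r(M)$ for some $r\ge1$. Put $\Gamma_r=\Lambda$. Then $I(\Gamma_r;B)=H^{n-1}(M;B)$ by \eqref{equ:dual}.

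Suppose that $i\ge1$ and the graph $\Gamma_i$ misses $g^i(M)$. The compact sets $g^{-1}(\Gamma_i)$ and $g^{i-1}(M)$ are disjoint. Choose a compact subpolyhedron $Q$ that contains the first and misses the second, and let $\Gamma_{i-1}$ be its 1-skeleton. Since $g$ maps $M\setminus Q$ into $M\setminus\Gamma_i$,
\[
g^*I(\Gamma_i;B)\subset I(Q;g^*B)=I(\Gamma_{i-1};g^*B),
\]
where the equality follows from \eqref{equ:dual}. Finally, $\Gamma_0$ misses $g^0(M)=M$ and is therefore empty. So $g$, and hence $h$, is triangular. \qed

The converse in (iii) is proved in the appendix.

\textit{Proof of Corollary~\ref{cor:control}.} Everything except the claim about order 0 follows directly from Proposition~\ref{prop:lift} and Theorem~\ref{thm:main}. For that claim, let $h=f(\cdot,\kappa_0(\cdot))$ be nilpotent. An endomorphism of a simple group is injective or trivial, so $h_*$ is trivial on $\pi_1(M)$. Thus $h$ lifts to the universal cover $\tilde M$, which is closed.

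If $n\ge4$, then $H^{n-1}(\tilde M;B)\cong H_1(\tilde M;B)=0$ for all $B$. Hence $h$ is triangular, with $r=1$ and $\Gamma_1$ a 1-skeleton, and Theorem~\ref{thm:main}(iii) applies. If $n\le3$, then $\tilde M$ is homotopy equivalent to $S^n$ and the lift has degree zero. By Hopf's classification of maps to spheres, $h$ is homotopic to the constant $x_e$. \qed

We next show that order 1 can be necessary on orientable manifolds. The argument follows the preimages of a circle. Call $w:H_1(M;\Z)\to\{0,1,2,\dots\}$ a \emph{weight} if it is even and subadditive, $w(0)=0$, and $w$ is positive on some embedded circle. For a closed one-dimensional submanifold $L$, let $w(L)$ be the sum of the weights of its components. For any orientation of $L$, this is at least $w([L])$.

\begin{lem}\label{lem:double}
Let $M$ be oriented, $h:M\to M$, and let $w$ be a weight. Let $s$ be a smooth map from a closed $(n-1)$-manifold to $M$. Suppose that every smoothly embedded circle $\gamma$ satisfies:
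\begin{enumerate}[(a)]
\item $w(g^{-1}(\gamma))\ge2w(\gamma)$ for every smooth $g\simeq h$ transverse to $\gamma$;
\item $s^{-1}(\gamma)$ has at least $w(\gamma)$ points.
\end{enumerate}
Then $\mu(h)\ge1$, and every smooth $g\simeq h$ has topological entropy at least $\log2$.
\end{lem}

\textit{Proof.} Let $\mathcal T=S^1\times D^{n-1}$ be a closed tube about a circle of positive weight, and put $\gamma_y=S^1\times\{y\}$. Let $g\simeq h$ be smooth. By Sard's theorem, for almost every $y$ all iterates of $g$ are transverse to $\gamma_y$. Then $g$ is transverse to each $L_m=(g^m)^{-1}(\gamma_y)$, and (a) gives $w(L_m)\ge2^m$. In particular, $g^m(M)$ meets $\mathcal T$ for all $m$.

Suppose that a continuous map homotopic to $h$ had a GAS equilibrium. We could choose $\mathcal T$ to miss it, and by \eqref{equ:unif} the image of some iterate would miss $\mathcal T$. A close smooth approximation would have the same property, which is a contradiction. Hence $\mu(h)\ge1$.

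By (b), $(g^ms)^{-1}(\gamma_y)$ has at least $2^m$ points for almost every $y$. The projection $\mathcal T\to D^{n-1}$ is Lipschitz. The area formula therefore shows that the $(n-1)$-volume of $g^ms$, counted with multiplicity, is at least a positive constant times $2^m$. By Yomdin's theorem \cite{yomdin}, the exponential growth rate of this volume is at most the topological entropy of the $C^\infty$ map $g$. \qed

\begin{prop}\label{prop:alldim}
For every $n\ge2$, the connected sum $M$ of two copies of $S^1\times S^{n-1}$ has a self-map $h$ such that $h^2$ is null-homotopic and $\mu(h)=1$. Every smooth map homotopic to $h$ has topological entropy at least $\log2$.
\end{prop}

\textit{Proof.} Let $S$ and $S'$ be spheres $\{\mathrm{pt}\}\times S^{n-1}$ in the two summands, and let $M_0$ be $M$ cut along them. Recording the crossings of $S$ and $S'$ maps $\pi_1(M)$ onto the free group on two letters $a,b$. The associated covering $\varpi:\hat M\to M$ is a tree of copies $vM_0$, indexed by reduced words $v$.

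Let $E$ be the union of the copies whose word begins with $a$. Its boundary $\hat S$ is a lift of $S$. The translate $bE$ consists of the copies whose word begins with $ba$, so $E\cap bE=\emptyset$.

Collapsing the second summand and projecting gives $p:M\to S^{n-1}$, of degree one on $S$. Joining two spheres by a path gives $\hat\sigma:S^{n-1}\to\hat M$ with homology class $[\hat S]-[b\hat S]$. Put $h=\varpi\hat\sigma p$. Since $\varpi\hat\sigma$ is null-homologous, $p\varpi\hat\sigma$ has degree zero. Hence $h^2$ is null-homotopic, and $\mu(h)\le1$ by Theorem~\ref{thm:main}(ii).

We apply Lemma~\ref{lem:double}, with $w(\gamma)=|\gamma\cdot S|$ the absolute intersection number and $s$ the inclusion of $S$. Condition (b) is clear. For (a), we may assume that $w(\gamma)>0$. Then $\gamma$ has infinite order in the free group, so the components $\ell$ of $\varpi^{-1}(\gamma)$ are properly embedded lines. Lift $g$ to $\hat g\simeq\hat\sigma p$. The set $g^{-1}(\gamma)$ is the disjoint union of the closed 1-manifolds $\hat g^{-1}(\ell)$, and
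\[
w(\hat g^{-1}(\ell))\ge|\ell\cdot\hat g_*[S]|=|\ell\cdot\hat S-\ell\cdot b\hat S|.
\]
Each of $\ell\cdot\hat S$ and $\ell\cdot b\hat S$ is $0$ or $\pm1$, according to which ends of $\ell$ lie in $E$ and in $bE$, respectively. If they were equal and nonzero, the same end of $\ell$ would lie in both sets. So the right side equals $|\ell\cdot\hat S|+|\ell\cdot b\hat S|$. Since
\[
\sum_\ell\ell\cdot\hat S=\sum_\ell\ell\cdot b\hat S=\gamma\cdot S,
\]
summing over $\ell$ gives (a). \qed

For $n\ge4$, these maps satisfy every hypothesis of the converse in Theorem~\ref{thm:main}(iii) except triangularity. That hypothesis therefore cannot be dropped.

\section{Application to quotients of $\SO(3)$ and attitude control}\label{sec:so3}

Let $M_1=\SO(3)/K$ be the attitude space in \eqref{equ:intro}, with double covering $\varpi:\SO(3)\to M_1$. It is the lens space $L(4,1)$. In particular, it is orientable, $\pi_1(M_1)=\Z/4$, and $H_2(M_1;\Z)=0$. Let $M_2=\RP^2$ be the space of unoriented axes, and let $e_1$ be the first coordinate vector. Define
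\begin{align*}
p&:M_1\to M_2, & p(RK)&=[Re_1],\\
\hat\sigma&:M_2\to\SO(3), & \hat\sigma([v])&=2vv^{\mathrm T}-I_3,
\end{align*}
where $|v|=1$, and put $\sigma=\varpi\hat\sigma$. Thus $p$ reads off the first body axis, and $\hat\sigma$ assigns to an axis the half-turn about it.

The image of $\hat\sigma$ is the set of rotations of trace $-1$, which appears in \cite{kalabic} as the location of the discontinuity. It is the standard $\RP^2$ in $\SO(3)\cong\RP^3$. Its complement is an open ball, and $\hat\sigma$ induces an isomorphism on $\pi_1$. The rotations about the third axis through angles from $0$ to $\pi$ form a generator of $\pi_1(M_1)$, and $p$ sends it to the generator of $\pi_1(M_2)$.

Set $h_1=\sigma p$ and $h_2=p\sigma$. For $i=1,2$, consider the system on $M_i$ given by
\begin{equation}\label{equ:two}
x_{k+1}=\rho(u_k)\,h_i(x_k),\qquad u_k\in S^3,
\end{equation}
where $\rho:S^3\to\SO(3)$ is the quaternion covering. For $i=1$ this is \eqref{equ:intro}. Both systems are fully actuated, since $\SO(3)$ acts transitively.

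\begin{prop}\label{prop:so3}
For $i=1,2$, the least order of a stabilizing controller for \eqref{equ:two} is $i$. It is attained by a smooth controller that converges in a bounded number of steps. For $i=1$, every smooth static feedback gives a closed loop with topological entropy at least $\log2$.
\end{prop}

\subsection{Attitude of a symmetric body}

\textit{Proof for $i=1$.} The map $h_1$ induces multiplication by 2 on $\pi_1(M_1)=\Z/4$. It has degree zero because it factors through a surface. So it is nilpotent, and Corollary~\ref{cor:control} gives the controller of order 1.

Let $\kappa_0:M_1\to S^3$ be any static feedback. Its closed loop is $h=\varpi\hat h$, where
\[
\hat h(x)=\rho(\kappa_0(x))\,\hat\sigma(p(x)).
\]
Multiplication in $\SO(3)$ induces addition on $\pi_1$, and $\rho\kappa_0$ is trivial on $\pi_1$. Hence $\hat h$ induces the surjection $\Z/4\to\Z/2$.

We apply Lemma~\ref{lem:double} to $h$, with $s=\sigma$ and the weight
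\[
w(0)=0,\quad w(\pm1)=1,\quad w(2)=2
\]
on $\Z/4$. For an embedded circle $\gamma$, the preimage $\varpi^{-1}(\gamma)$ contains exactly $w(\gamma)$ noncontractible circles. Indeed, a circle of odd class has one such circle as its double cover, and a circle of class 2 has two such lifts. Each of them meets the image of $\hat\sigma$, which gives (b).

For (a), lift $g\simeq h$ to $\hat g\simeq\hat h$. By the universal coefficient theorem, the map $\hat g^*:H^2(\SO(3);\Z)\to H^2(M_1;\Z)$ is the homomorphism
\[
\operatorname{Ext}(\Z/2,\Z)\to\operatorname{Ext}(\Z/4,\Z)
\]
induced by $\Z/4\to\Z/2$, and so it is injective. By Poincar\'e duality, the transverse preimage under $\hat g$ of a noncontractible circle has class $2\in H_1(M_1;\Z)$, and hence weight at least 2. The set $g^{-1}(\gamma)$ contains $w(\gamma)$ disjoint preimages of this kind, which gives (a). The lemma excludes static stabilization and gives the entropy bound. \qed

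\subsection{Pointing of an axis}

\textit{Proof for $i=2$.} The map $h_2$ lifts to
\[
\RP^2\to S^2,\qquad[v]\mapsto2(v^{\mathrm T}e_1)v-e_1.
\]
It is therefore trivial on $\pi_1$ and $H_1$. Since $H_2(\RP^2;\Z)=0$, it is nilpotent, and Corollary~\ref{cor:control} gives the controller of order 2.

The point $e_1$ is a regular value of the lift, and its only preimage is $[e_1]$. So the lift has nonzero degree modulo 2, and every map homotopic to $h_2$ is surjective. By Theorem~\ref{thm:main}, $\mu(h_2)=2$. Every map $\RP^2\to S^3$ is homotopic to the constant quaternion $1$, so Proposition~\ref{prop:lift} excludes all controllers of lower order. \qed

\begin{rem}
The drifts $h_1$ and $h_2$ are noninvertible and were chosen to show that the bounds are sharp. They do not arise from sampling a rigid body flow. For the kinematics $R_{k+1}=\rho(u_k)R_k$ on $\SO(3)$, every static closed loop induces the identity on $\pi_1$, and no stabilizing controller of any order exists.
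\end{rem}

\section{Conclusion}\label{sec:conc}

For fully actuated discrete-time systems with closed state and input manifolds, continuous global stabilization is possible exactly when some static closed loop is nilpotent. Unlike in continuous time, memory can make stabilization possible, and two real internal states are the most that is ever needed. Systems on quotients of $\SO(3)$ require exactly one and exactly two.

The controllers are obtained by existence arguments that give no bound on their gains, and full actuation is used to realize arbitrary homotopies. We have not determined whether the converse in Theorem~\ref{thm:main}(iii) holds in dimensions two and three, where removing a graph can change the fundamental group.

\appendix

\section{Proof of the converse in Theorem~\ref{thm:main}(iii)}

Let $n\ge4$. We deform the map off a growing sequence of graphs until Proposition~\ref{prop:codim} applies. By general position, the complement of a graph in $M$ is connected and has the same fundamental group as $M$. We therefore identify local systems on the complement with local systems on $M$.

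\begin{lem}\label{lem:push}
Let $C\subset\Gamma$ be nonempty graphs, and let $g$ be a self-map of $V=M\setminus C$. If $g^*I_C(\Gamma;B)=0$ for every $B$, then $g$ is homotopic in $V$ to a map with values in $V'=M\setminus\Gamma$.
\end{lem}

\textit{Proof.} By general position, $(V,V')$ is $(n-2)$-connected. Replace the inclusion by a fibration over $V$. Its fiber is $(n-3)$-connected, and in particular simply connected. The groups $\pi_{n-2}$ of the fibers thus form a local system $B$.

Let $\theta\in H^{n-1}(V;B)$ be the primary obstruction to a section \cite[Chapter~VI]{whitehead}. There is a section over $V'$, so $\theta\in I_C(\Gamma;B)$. By naturality, the primary obstruction to lifting $g$ is $g^*\theta=0$. Since $C$ is nonempty, $V$ has the homotopy type of a compact connected PL $n$-manifold with nonempty boundary, and hence of a complex of dimension at most $n-1$. There are therefore no further obstructions. \qed

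A \emph{configuration} of length $r\ge1$ consists of a graph $C$, a self-map $g$ of $M\setminus C$, and graphs $\Gamma_0=C,\Gamma_1,\dots,\Gamma_r$ containing $C$, such that for all $B$ and $1\le i\le r$,
\begin{subequations}\label{equ:conf}
\begin{align}
g^*I_C(\Gamma_i;B)&\subset I_C(\Gamma_{i-1};g^*B),\label{equ:conf1}\\
I_C(\Gamma_r;B)&=H^{n-1}(M\setminus C;B).\label{equ:conf2}
\end{align}
\end{subequations}
These conditions are unaffected by a homotopy of $g$, or by moving any one $\Gamma_i$ with an isotopy of $M$ that fixes $C$. Call $\Gamma_i$ \emph{anchored} if each of its components meets $C$.

Let $h$ be triangular with $\mu(h)\le1$. By Theorem~\ref{thm:main}(ii), $h$ is nilpotent, and we may assume that it misses a point $c$. Since $I(\{c\};B)=0$, inserting $\{c\}$ immediately after $\Gamma_0$ in \eqref{equ:tri} gives a configuration with $C=\emptyset$, $g=h$, $\Gamma_1=\{c\}$ and length at least 2.

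\textit{The reduction step.} Consider a configuration of length $r\ge2$ that either is this initial one or has $C\ne\emptyset$. By general position, arrange that $\Gamma_i\cap\Gamma_1=C$ for $i\ge2$. Put $V=M\setminus C$ and $V'=M\setminus\Gamma_1$, and let $\iota:V'\to V$ be the inclusion.

We may assume that $g=\iota\bar g$ for some $\bar g:V\to V'$. Initially this holds by the choice of $c$. Otherwise it follows from \eqref{equ:conf1} with $i=1$ and Lemma~\ref{lem:push}. Define
\[
C'=\Gamma_1,\qquad g'=\bar g\iota,\qquad\Gamma'_{i-1}=\Gamma_i\cup\Gamma_1
\]
for $1\le i\le r$. We claim that
\begin{equation}\label{equ:exc}
I_{C'}(\Gamma'_{i-1};B)=\iota^*I_C(\Gamma_i;B).
\end{equation}
For $i=1$, both sides vanish. For $i\ge2$, the set $\Gamma_1\setminus C$ is closed in $V$ and lies in the open set $M\setminus\Gamma_i$. Excising it gives an isomorphism
\[
H^{n-1}(V,M\setminus\Gamma_i)\cong H^{n-1}(V',M\setminus\Gamma'_{i-1})
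\]
with coefficients in $B$. Taking images in $H^{n-1}(V';B)$ proves \eqref{equ:exc}.

Since $\iota g'=g\iota$, equation \eqref{equ:exc} shows that $g'$ and $\Gamma'_0,\dots,\Gamma'_{r-1}$ satisfy \eqref{equ:conf1}. It also shows that $I_{C'}(\Gamma'_{r-1};B)$ is the whole image of $\iota^*$. There are now two cases.

If $\Gamma_1$ is anchored, then \eqref{equ:dual} gives
\[
H^n(V,V';B)\cong H_0(\Gamma_1,C;B\otimes\mathcal O)=0.
\]
So $\iota^*$ is onto, and we have a configuration of length $r-1$.

If $\Gamma_1$ is not anchored, append as $\Gamma'_r$ the 1-skeleton of a triangulation of $M$ in which $C'$ is a subcomplex. This graph is connected, hence anchored, and it satisfies \eqref{equ:conf2} by \eqref{equ:dual}. Because $(g')^*=\iota^*\bar g^*$, the image of $(g')^*$ lies in $I_{C'}(\Gamma'_{r-1};(g')^*B)$. We thus have a configuration of length $r$.

\textit{Termination.} If $i\ge2$ and $\Gamma_i$ is anchored, then so is $\Gamma'_{i-1}$. In both cases, the length plus the number of unanchored graphs therefore decreases. After finitely many steps, we reach a configuration of length 1 with $C\ne\emptyset$.

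For this configuration, \eqref{equ:conf} says that $g^*$ vanishes on $H^{n-1}(M\setminus C;B)$ for all $B$. Let $\Lambda$ be the 1-skeleton of a triangulation in which $C$ is a subcomplex. By Lemma~\ref{lem:push}, $g$ can be deformed into $M\setminus\Lambda$. We restrict it to that set one last time.

\textit{Construction of the deadbeat map.} We have obtained graphs
\[
\emptyset=C_0\subset C_1\subset\dots\subset C_s=\Lambda
\]
and self-maps $g_t$ of $V_t=M\setminus C_t$, with $g_0=h$. For $t<s$, the map $g_t$ is homotopic to a map $\bar g_t:V_t\to V_{t+1}$ whose restriction to $V_{t+1}$ is $g_{t+1}$.

Triangulate $M$ so that all $C_t$ are subcomplexes, and let $W_t$ be the closure of the complement of the second derived neighborhood of $C_t$. The sets $M=W_0\supset\dots\supset W_s$ are compact connected PL $n$-manifolds, and there are deformation retractions $\tau_t:V_t\to W_t$.

Put $\phi_t=\tau_tg_t|_{W_t}$. For $t<s$, the self-map $\phi_t$ of $W_t$ is homotopic to $\tau_{t+1}\bar g_t|_{W_t}$. Indeed, both become homotopic to $g_t|_{W_t}$ after composition with the homotopy equivalence $W_t\subset V_t$. The map $\tau_{t+1}\bar g_t|_{W_t}$ takes values in $W_{t+1}$ and restricts there to $\phi_{t+1}$. In particular, $(W_t,\phi_t)\to(W_{t+1},\phi_{t+1})$, so every $\phi_t$ is nilpotent.

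The manifold $W_s$ is homotopy equivalent to $M\setminus\Lambda$, and hence to the $(n-2)$-skeleton of the cell decomposition dual to the triangulation that defines $\Lambda$. By Proposition~\ref{prop:codim}, $\phi_s$ is homotopic to a deadbeat map. Applying Lemma~\ref{lem:restrict} $s$ times gives the same conclusion for $\phi_0=h$. Lemma~\ref{lem:smooth} with $q=0$ completes the proof. \qed

\end{document}
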